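\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\st}{st}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
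\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the reduction theorem for structured networks of
single-input single-output systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this paper is the reduction theorem of Jia, Shali, van Waarde,
Camlibel and Trentelman for strong structural controllability of networks.
The theorem concerns single-input single-output node systems that are actuated
in one state and measured in one state. Provided the nodes are themselves
controllable, it allows every node to be replaced, in each of the two rank tests
for controllability of the network, by one of six standard systems of dimension
1 or 2. We give a short proof whose only external ingredient is the Hautus test.
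A node enters a rank test only through a subset of the plane, and three
elementary observations leave six possibilities for this subset. The argument
also shows that any two of the six are told apart by some network, and it yields
rank tests with one row per node instead of up to two.
\end{abstract}

\section{Introduction}

This paper is about a theorem that makes strong structural controllability of
large networks easy to test. The networks consist of $N$ linear \emph{node
systems}, coupled through their inputs and outputs. Of each coefficient, in the
nodes as well as in the couplings, we are told only that it is zero, that it is
nonzero, or that it is unrestricted. The question is whether every network
consistent with this information is controllable.

Structural controllability goes back to Lin \cite{Lin}, and its strong version
to Mayeda and Yamada \cite{MY}. For networks of scalar nodes the strong version
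is closely tied to zero forcing, see for instance \cite{MZC}. For patterns with
the three kinds of coefficients above, it was characterized in \cite{JWTC} by
two rank tests. Jia, Shali, van Waarde, Camlibel and Trentelman \cite{JSWCT}
applied these tests to networks of controllable single-input single-output
nodes, each actuated in one state and measured in one state. They found that the
nodes fall into six types, and that in each test a node can be replaced by a
standard system of the same type and of dimension 1 or 2
\cite[Theorems 16 and 18, Lemma 17]{JSWCT}. We call this the \emph{reduction
theorem}. Later work on nodes with several inputs and outputs \cite{NLJJ}
extends the rank tests but not the reduction.

The only proof of the reduction theorem that we know of is the original one. It
converts a null vector for one node into a null vector for another node of the
same type. The conversion is constructed separately for each of the six types,
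three of which split into subcases. The last type needs an interpolation between
two realizations and an argument with determinant polynomials. A further
construction is then required for the standard systems of dimension 1.

Here we attach to each node a subset of $\bbR^2$, its \emph{port set}, and
observe that a rank test depends on the node only through this set. By scaling,
the set is determined by which of the points $(1,0)$, $(0,1)$, $(1,1)$ it
contains. It contains at least one of them, because $n+1$ vectors in $\bbR^n$
are dependent. If it contains the first two, it contains the third, because the
supports of the null vectors that a pattern allows are closed under union. Of
the eight subsets of three points, six remain, and these are the six types.

The ingredients have precedents. Splitting the Hautus test over the nodes is
common for numerically specified networks \cite{Zhou,WCWT}, and describing a
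component by the possible values of its terminal variables is the behavioral
point of view \cite{Willems}. The two coordinates of the port set are, up to a
sign, the two numbers that the auxiliary lemma in the appendix of \cite{JSWCT}
keeps fixed. Supports of null vectors are known in zero forcing as \emph{forts}
\cite{FH,CHKMS}, and Lemma~\ref{l:fort} below adapts familiar facts about them
to pattern matrices. Its part (b) is also implicit in the proof of
\cite[Lemma 21]{JSWCT}. For undirected graphs, boundary data of forts are used
to replace subgraphs in \cite{HL}. Our own step is to take the port set as the
invariant of a node and to classify it directly.

For the class of networks described above, we contribute the following.
\begin{enumerate}
\item We prove the reduction theorem from the Hautus test alone, by one argument
that covers all six types and all node dimensions.
\item We prove that nodes of different types are told apart by a network with at
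most two nodes. This supplies the necessity part of
\cite[Theorem 16]{JSWCT}, in the sense explained in Remark~\ref{r:reading}.
\item We obtain rank tests with exactly $N$ rows, where those of \cite{JSWCT}
have up to $2N$.
\end{enumerate}

Section~\ref{s:pre} collects what we need about pattern matrices, and
Section~\ref{s:net} describes the networks. The two rank tests are derived in
Section~\ref{s:alg}. Section~\ref{s:scal} states the reduction theorem, and
Section~\ref{s:graph} recalls how the type of a node is computed.
Section~\ref{s:con} concludes. The results of Section~\ref{s:scal} are proved in
the Appendix.

\section{Preliminaries}\label{s:pre}

We write $\diag(\cdot)$ for a block diagonal matrix and $\col(\cdot)$ for a
vertical stack. The support of a vector $z$ is $\supp z=\{i\mid z_i\neq0\}$, and
$\mathbf{1}_F$ is the indicator vector of a set $F$.

A \emph{pattern matrix} $\calM$ has entries in $\{0,\ast,?\}$. A real or complex
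matrix of the same size \emph{fits} $\calM$ if it is zero wherever $\calM$ has a
$0$ and nonzero wherever $\calM$ has a $\ast$. The real matrices that fit
$\calM$ are its \emph{realizations}, and they form the set $\calP(\calM)$. We
say that $\calM$ has \emph{full row rank} if all its realizations do. We put
$\calI=\diag(\ast,\dots,\ast)$.

Pattern matrices are added and multiplied by the usual formulas, with the
following arithmetic of symbols \cite{SWCT}. A sum is $0$ if all terms are $0$,
it is $\ast$ if one term is $\ast$ and all others are $0$, and it is $?$
otherwise. A product is $0$ if some factor is $0$, it is $\ast$ if all factors
are $\ast$, and it is $?$ otherwise. We have
\begin{equation}\label{e:sum}
\calP(\calM+\calN)=\calP(\calM)+\calP(\calN).
\end{equation}
This can be checked entry by entry. It is trivial if one of the two symbols is
$0$. Otherwise both sides equal $\bbR$, since every real number is a sum of two
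nonzero ones.

A set $F$ of rows of $\calM$ is called a \emph{fort} if
$\sum_{i\in F}\calM_{ij}\neq\ast$ for every column $j$.

\begin{lemma}\label{l:fort}
Let $\calM$ be a pattern matrix.
\begin{enumerate}[(a)]
\item If a complex matrix $M$ fits $\calM$ and $z^\top M=0$ for a complex vector
$z$, then $\supp z$ is a fort.
\item If $F$ is a fort, then $\mathbf{1}_F^\top M=0$ for some
$M\in\calP(\calM)$.
\item The union of two forts is a fort.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A set $F$ fails to be a fort exactly when some column $j$ has a $\ast$ in a row
$i\in F$ and $0$ in all other rows of $F$. For $F=\supp z$ this would give
$(z^\top M)_j=z_iM_{ij}\neq0$, which proves (a). For $F=F_1\cup F_2$ the same
column would disqualify whichever of $F_1,F_2$ contains $i$, which proves (c).
If $F$ is a fort, the sum of its rows has no $\ast$, so the zero row is one of
its realizations. Hence (b) follows from \eqref{e:sum}.
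\end{IEEEproof}

\section{Structured Networks}\label{s:net}

A \emph{node system} is a triple $\Sigma_k=(\calA_k,\calB_k,\calC_k)$ of pattern
matrices, where $\calA_k$ is $n_k\times n_k$ and $n_k\geq1$. Throughout the
paper, all node systems satisfy the following hypothesis, which combines
Assumptions 7 and 8 of \cite{JSWCT}.

\begin{assumption}\label{a:siso}
The patterns $\calB_k$ and $\calC_k^\top$ are $n_k\times1$, and each has one
entry $\ast$ and all other entries $0$.
\end{assumption}

A \emph{structured network} consists of node systems $\Sigma_1,\dots,\Sigma_N$,
an $N\times N$ pattern $\calW$ and an $N\times m$ pattern $\calH$. Choosing
realizations $A_k,B_k,C_k,W,H$ of all these patterns, independently of each
other, gives the equations
\[
\dot x_k=A_kx_k+B_kv_k,\quad y_k=C_kx_k,\quad v=Wy+Hu .
\]
Put $A=\diag(A_1,\dots,A_N)$, and define $B,C$ and $\calA,\calB,\calC$ likewise.
Then $x=\col(x_1,\dots,x_N)$ satisfies
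\begin{equation}\label{e:net}
\dot x=(A+BWC)x+BHu .
\end{equation}
The network is \emph{strongly structurally controllable}, or
\emph{controllable} for short, if \eqref{e:net} is controllable for every choice
of realizations.

\begin{problem}
Decide controllability of the network from the ranks of pattern matrices whose
sizes are bounded in terms of $N$ and $m$ alone.
\end{problem}

\begin{example}\label{x:msd}
A mass attached to a spring and a damper, driven by a force and observed through
its position, is described by
\[
\calA_k=\mat{0&\ast\\ \ast&\ast},\quad
\calB_k=\mat{0\\ \ast},\quad
\calC_k=\mat{\ast&0}.
\]
We will return to networks of such nodes in Example~\ref{x:msd2}.
\end{example}

\section{Algebraic conditions for controllability}\label{s:alg}

The \emph{test matrix} of the network is the pattern matrix
\[
\calT=\calT(\Sigma_1,\dots,\Sigma_N)=\mat{\calA+\calB\calW\calC&\calB\calH}.
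\]
Its realizations are exactly the matrices
\begin{equation}\label{e:real}
\mat{A+BWC&BH}.
\end{equation}
To see this, fix $B$ and $C$, and let $b_k$ and $c_k$ be the nonzero entries of
$B_k$ and $C_k$. The matrix $\mat{BWC&BH}$ has the numbers $b_kW_{kj}c_j$ and
$b_kH_{kj}$ in distinct positions and zeros elsewhere. The pattern
$\mat{\calB\calW\calC&\calB\calH}$ has $\calW_{kj}$ and $\calH_{kj}$ in the same
positions and zeros elsewhere. As $W$ and $H$ vary, the former thus runs through
all realizations of the latter, and \eqref{e:sum} gives the claim.

Let $\bar\Sigma_k=(\calA_k+\calI,\calB_k,\calC_k)$ and
\[
\bar\calT=\calT(\bar\Sigma_1,\dots,\bar\Sigma_N)=\calT+\mat{\calI&0}.
\]
The next statement is \cite[Proposition 11]{JSWCT}, where it is deduced from the
rank criterion of \cite{JWTC}. We include a proof to keep the paper
self-contained.

\begin{proposition}\label{p:rank}
The network is controllable if and only if $\calT$ and $\bar\calT$ have full row
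rank.
\end{proposition}

\begin{IEEEproof}
By the Hautus test \cite{Hautus}, the system \eqref{e:net} is controllable if
and only if
\begin{equation}\label{e:hautus}
\mat{A-sI+BWC&BH}
\end{equation}
has full row rank for all $s\in\bbC$. This matrix fits $\calT$ if $s=0$ and fits
$\bar\calT$ if $s\neq0$. If it has a nonzero left null vector, then by
Lemma~\ref{l:fort}(a),(b) so does a realization of $\calT$ or $\bar\calT$.

Conversely, a realization of $\calT$ is a matrix \eqref{e:hautus} with $s=0$. By
\eqref{e:sum}, a realization of $\bar\calT$ has the form
$\mat{A+\Delta+BWC&BH}$ with $\Delta$ diagonal and nonsingular. Left
multiplication by $\Delta^{-1}$ turns it into \eqref{e:hautus} with $s=-1$, for
the realizations $\Delta^{-1}A$ and $\Delta^{-1}B$ of $\calA$ and $\calB$. In
both cases a rank defect gives an uncontrollable system \eqref{e:net}.
\end{IEEEproof}

\section{Scalable algebraic conditions for controllability}\label{s:scal}

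The matrices in Proposition~\ref{p:rank} have $n_1+\dots+n_N$ rows. They will be
made smaller by exchanging nodes, while $\calW$ and $\calH$ stay as they are.
Call $\Sigma_k$ \emph{admissible} if $\mat{\calA_k&\calB_k}$ has full row rank.

\begin{definition}\label{d:equiv}
Two node systems are \emph{equivalent} if substituting one for the other, at any
node of any structured network, does not affect whether the test matrix has full
row rank.
\end{definition}

In $\col(\calA_k,\calC_k)$, call the last row the \emph{output row}, and call
the row in which $\calB_k$ has its $\ast$ the \emph{input row}. A row is
\emph{independent} of a set of other rows if there is no realization in which it
lies in their span. Following \cite{JSWCT}, we consider four properties.
\begin{enumerate}[(S1)]
\item The input row is independent of all other rows of $\col(\calA_k,\calC_k)$.
\item The input row is independent of the other rows of $\calA_k$.
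\item The output row is independent of the rows of $\calA_k$.
\item The output row is independent of the rows of $\calA_k$ other than the
input row.
\end{enumerate}
They are combined into the conditions (C1)--(C6) of Table~\ref{t:types}. An
admissible node satisfies exactly one of these (see Lemma~\ref{l:six}), which we
call its \emph{type}. The symbols $\delta$ and $\epsilon$ in the table will be
used in Corollary~\ref{c:N}.

\begin{table}[ht]
\centering
\caption{The six types of admissible node systems.}
\label{t:types}
\begin{tabular}{c|l|cc}
type & condition & $\delta$ & $\epsilon$\\ \hline
(C1) & (S1) & $\ast$ & $0$\\
(C2) & (S3) & $0$ & $\ast$\\
(C3) & (S2) and (S4) & $\ast$ & $\ast$\\
(C4) & (S2), not (S1), not (S4) & $\ast$ & $?$\\
(C5) & (S4), not (S2), not (S3) & $?$ & $\ast$\\
(C6) & not (S2), not (S4) & $0$ & $0$
\end{tabular}
\end{table}

The first part of the reduction theorem is \cite[Theorem 16]{JSWCT}. We state it
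without the restriction to dimensions at least two that is made there.

\begin{theorem}\label{t:equiv}
Two admissible node systems are equivalent if and only if they have the same
type.
\end{theorem}

\begin{remark}\label{r:reading}
The definition of equivalence in \cite{JSWCT} is worded for a given network. The
`if' part of Theorem~\ref{t:equiv}, which is the part proved there, applies to
each given network. For the `only if' part the network must be allowed to vary,
as in Definition~\ref{d:equiv}. Indeed, for $N=1$, $\calW=0$ and $\calH=\ast$,
the test matrix has full row rank for every admissible node, whatever its type.
\end{remark}

The \emph{standard node systems} of \cite{JSWCT} for the types (C2), (C3) and
(C5) are, in this order,
\begin{equation}\label{e:st1}
(0,\ast,\ast),\qquad(\ast,\ast,\ast),\qquad(?,\ast,\ast).
\end{equation}
Those for (C1), (C4) and (C6) have input pattern $\col(\ast,0)$, output pattern
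$\mat{\ast&0}$ and, in this order, state patterns
\begin{equation}\label{e:st2}
\mat{0&\ast\\ \ast&0},\qquad
\mat{0&\ast\\ \ast&?},\qquad
\mat{0&0\\ \ast&0}.
\end{equation}
For admissible $\Sigma_k$, let $\st\Sigma_k$ be the standard node system listed
for the type of $\Sigma_k$. The next two results are
\cite[Lemma 17 and Theorem 18]{JSWCT}.

\begin{lemma}\label{l:standard}
Every admissible node system $\Sigma_k$ is equivalent to $\st\Sigma_k$.
\end{lemma}

\begin{theorem}\label{t:main}
A structured network satisfying Assumption~\ref{a:siso} is controllable if and
only if
\begin{enumerate}[(i)]
\item $\Sigma_k$ and $\bar\Sigma_k$ are admissible for all $k$, and
\item the pattern matrices $\calT(\st\Sigma_1,\dots,\st\Sigma_N)$ and
$\calT(\st\bar\Sigma_1,\dots,\st\bar\Sigma_N)$ have full row rank.
\end{enumerate}
\end{theorem}

Condition (i) says that every node is controllable on its own, as
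Proposition~\ref{p:rank} shows for $N=1$, $\calW=0$ and $\calH=\ast$. In
\cite{JSWCT} admissibility is a standing hypothesis. We have made it part of the
statement.

The matrices in (ii) have at most $2N$ rows. Our proof shows that $N$ rows are
enough.

\begin{corollary}\label{c:N}
Let $\Sigma_1,\dots,\Sigma_N$ be admissible, and let $\delta_k,\epsilon_k$ be
the symbols in Table~\ref{t:types} for the type of $\Sigma_k$. Put
$\calD=\diag(\delta_1,\dots,\delta_N)$ and
$\calE=\diag(\epsilon_1,\dots,\epsilon_N)$. Then
$\calT(\Sigma_1,\dots,\Sigma_N)$ has full row rank if and only if the
$N\times(N+m)$ pattern matrix
\[
\mat{\calD+\calW\calE&\calH}
\]
has full row rank.
\end{corollary}

Under condition (i), the corollary applies to both $\calT$ and $\bar\calT$.

\begin{example}\label{x:msd2}
For the node in Example~\ref{x:msd}, both $\Sigma_k$ and $\bar\Sigma_k$ are
admissible and satisfy (S4). Since $\calA_k$ has full row rank, $\Sigma_k$ has
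type (C3). Since $\calA_k+\calI$ has singular as well as nonsingular
realizations, $\bar\Sigma_k$ has type (C5). For a network of such nodes, the
matrices to be tested are $\mat{\calI+\calW&\calH}$ and
$\mat{\diag(?,\dots,?)+\calW&\calH}$. Every realization of the first is a
realization of the second. So the network is controllable exactly when the
second has full row rank.
\end{example}

\section{Graph theoretic conditions}\label{s:graph}

The type of a node can be found with the color change rule of \cite{JWTC}. This
is not needed for the reduction theorem, but it follows quickly from
Lemma~\ref{l:fort}. In terms of the rows of a pattern matrix, the rule is as
follows. All rows start white. As long as some column has a $\ast$ in one white
row and $0$ in all other white rows, that row is colored black.

\begin{lemma}[{\cite[Lemma 21]{JSWCT}}]\label{l:color}
A row of a pattern matrix is independent of the remaining rows if and only if it
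ends up black.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{l:fort}(a),(b), a row is independent of the remaining rows exactly
when it belongs to no fort. The rows that stay white form a fort, because the
rule no longer applies to them. No row of a fort $F$ turns black, because the
first to do so would carry a $\ast$ in a column that is $0$ on the rest of $F$.
\end{IEEEproof}

Coloring $\col(\calA_k,\calC_k)$ therefore decides (S1) and (S3). Coloring it
without the output row decides (S2), and coloring it without the input row
decides (S4).

\section{Conclusion and Discussion}\label{s:con}

We have derived the reduction theorem of \cite{JSWCT}, under its original
assumptions, from one invariant of a node. The six types are the six values that
this invariant can take, and any admissible node with the right value can serve
as a standard node. Node systems with several inputs and outputs have not been
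treated. Their classification is reported in \cite{NLJJ} to be much more
involved, and it would be interesting to know whether port sets in higher
dimensions lead to a useful reduction for them.

\appendix

\subsection{Proof of Theorem~\ref{t:equiv}}

The \emph{port set} of a node system $\Sigma_k$ is
\[
R(\Sigma_k)=\{(x_k^\top B_k,\lambda)\mid x_k^\top A_k+\lambda C_k=0\}
\subseteq\bbR^2 ,
\]
where $x_k\in\bbR^{n_k}$, $\lambda\in\bbR$ and the realizations $A_k,B_k,C_k$
all vary. We need two lemmas. The first says that the rank test depends on an
admissible node only through its port set.

\begin{lemma}\label{l:port}
If some node is not admissible, then $\calT$ does not have full row rank. If all
nodes are admissible, then $\calT$ fails to have full row rank if and only if
there are $W\in\calP(\calW)$, $H\in\calP(\calH)$ and a nonzero $\mu\in\bbR^N$
such that
\begin{equation}\label{e:port}
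\mu^\top H=0,\qquad
\bigl(\mu_k,(\mu^\top W)_k\bigr)\in R(\Sigma_k)\ \text{ for all }k.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $\mu_k=x_k^\top B_k$. Then $x$ is a left null vector of \eqref{e:real} if
and only if
\[
\mu^\top H=0,\qquad x_k^\top A_k+(\mu^\top W)_k\,C_k=0\ \text{ for all }k.
\]
The null vectors with $\mu=0$ are those with $x_k^\top\mat{A_k&B_k}=0$ for all
$k$. Some realization has a nonzero null vector of this kind exactly when some
node is not admissible. Since the nodes are realized independently of each
other, some realization has a null vector with $\mu\neq0$ exactly when
\eqref{e:port} has a solution with $\mu\neq0$.
\end{IEEEproof}

The second lemma lists the possible port sets. Abbreviate the points $(1,0)$,
$(0,1)$, $(1,1)$ to $10$, $01$, $11$. The set $\sigma$ of those among them that
lie in $R(\Sigma_k)$ is the \emph{signature} of $\Sigma_k$.

\begin{lemma}\label{l:six}
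The port set of an admissible node is determined by its signature. The signature
is one of the following six sets, and each condition holds if and only if the
signature is the set next to it:
\[
\begin{array}{llll}
\textup{(C1)}&\{01\},\qquad&\textup{(C4)}&\{01,11\},\\
\textup{(C2)}&\{10\},&\textup{(C5)}&\{10,11\},\\
\textup{(C3)}&\{11\},&\textup{(C6)}&\{10,01,11\}.
\end{array}
\]
\end{lemma}

\begin{IEEEproof}
A point of $R=R(\Sigma_k)$ comes from a linear relation
$x_k^\top A_k+\lambda C_k=0$ among the rows of $\col(A_k,C_k)$. Its first
coordinate is a nonzero multiple of the coefficient of the input row, and its
second is the coefficient of the output row. We make three observations.

\emph{1) The signature determines $R$.} The origin lies in $R$. Rescaling $B_k$
and $C_k$ shows that $R$ is invariant under multiplication of either coordinate
by a nonzero number.

\emph{2) The signature is nonempty.} The $n_k+1$ rows of $\col(A_k,C_k)$ satisfy
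a relation with $(x_k,\lambda)\neq0$. If the resulting point were the origin, we
would have $x_k\neq0$ and $x_k^\top\mat{A_k&B_k}=0$, contrary to admissibility.

\emph{3) If $10,01\in\sigma$, then $11\in\sigma$.} By Lemma~\ref{l:fort}(a),
$\col(\calA_k,\calC_k)$ has a fort containing the input row and a fort
containing the output row. By parts (c) and (b), their union gives a relation in
which both rows have coefficient $1$.

Observations 2 and 3 leave the six listed sets. By the description of the two
coordinates, the four properties read
\begin{align*}
\text{(S1)}&\iff\sigma=\{01\},&\text{(S2)}&\iff10\notin\sigma,\\
\text{(S3)}&\iff\sigma=\{10\},&\text{(S4)}&\iff01\notin\sigma.
\end{align*}
Substituting these into Table~\ref{t:types} gives the stated correspondence.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:equiv}]
Admissible nodes of the same type have the same port set by Lemma~\ref{l:six},
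so they are equivalent by Lemma~\ref{l:port}.

For the converse, we read off the signature of an admissible node $\Sigma_1$
from three networks, using \eqref{e:port}. For $N=1$ and $\calW=\calH=0$, full
row rank fails exactly when $10\in\sigma$. For $N=1$, $\calW=\ast$ and
$\calH=0$, it fails exactly when $11\in\sigma$. Finally, take $N=2$ and
\[
\Sigma_2=(0,\ast,\ast),\quad
\calW=\mat{0&0\\ \ast&0},\quad
\calH=\mat{\ast\\ 0}.
\]
The node $\Sigma_2$ is admissible, with port set $\bbR\times\{0\}$. So
\eqref{e:port} says that $\mu_1=0$ and $(0,\mu_2W_{21})\in R(\Sigma_1)$, and
full row rank fails exactly when $01\in\sigma$. Equivalent admissible nodes thus
have the same signature, and hence the same type.
\end{IEEEproof}

\subsection{Proofs of Lemma~\ref{l:standard} and Theorem~\ref{t:main}}

\begin{IEEEproof}[Proof of Lemma~\ref{l:standard}]
Let $\delta,\epsilon$ be the symbols for the type of $\Sigma_k$. We claim that
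$\st\Sigma_k$ is admissible and that its port set consists of the points
$(\mu,\lambda)$ with
\begin{equation}\label{e:line}
d\mu+e\lambda=0\quad\text{for some }d\in\calP(\delta),\ e\in\calP(\epsilon).
\end{equation}
Let $b$ and $c$ denote the nonzero input and output coefficients of a
realization.

In \eqref{e:st1} the state coefficient is some $a\in\calP(\delta)$, and
$\epsilon=\ast$. The node is admissible because $b\neq0$. Eliminating $x$ from
$\mu=xb$ and $xa+\lambda c=0$ gives $a\mu+bc\lambda=0$.

In \eqref{e:st2} the state matrix is
$\left[\begin{smallmatrix}0&p\\ q&r\end{smallmatrix}\right]$ with
$p\in\calP(\delta)$, $r\in\calP(\epsilon)$ and $q\neq0$. The node is admissible
because $bq\neq0$. Eliminating $x$ from $\mu=x_1b$, $x_2q+\lambda c=0$ and
$x_1p+x_2r=0$ gives $pq\mu-rbc\lambda=0$. This proves the claim.

The set \eqref{e:line} contains $10$ exactly when $\delta\neq\ast$, contains
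$01$ exactly when $\epsilon\neq\ast$, and contains $11$ exactly when
$\delta+\epsilon\neq\ast$. For each row of Table~\ref{t:types} this gives the
signature listed in Lemma~\ref{l:six}. So $\st\Sigma_k$ has the type of
$\Sigma_k$, and Theorem~\ref{t:equiv} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:rank}, controllability means that $\calT$ and $\bar\calT$
have full row rank. By Lemma~\ref{l:port}, this requires (i). Given (i),
Lemma~\ref{l:standard} allows us to replace each node in $\calT$ and in
$\bar\calT$ by its standard node system, which turns the two rank conditions
into (ii).
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{c:N}}

\begin{IEEEproof}
The nodes $\Sigma_k$ and $\st\Sigma_k$ have the same port set, which is
\eqref{e:line} for the symbols $\delta_k,\epsilon_k$. By Lemma~\ref{l:port},
$\calT$ therefore fails to have full row rank if and only if
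\[
\mu^\top\mat{D+WE&H}=0
\]
for some $\mu\neq0$ and some realizations $D,E,W,H$ of
$\calD,\calE,\calW,\calH$. By \eqref{e:sum}, it remains to show that, for fixed
$\mu$, the vector $\mu^\top WE$ takes the same values as $\mu^\top V$ with
$V\in\calP(\calW\calE)$. In both vectors, different entries depend on disjoint
sets of parameters, so we may compare the $k$-th entries. If $\epsilon_k$ is $0$
or $\ast$, the $k$-th columns of $WE$ and $V$ run through the same set. If
$\epsilon_k={?}$, both entries run through $\bbR$ when $\calW_{jk}\neq0$ for
some $j\in\supp\mu$, and both are always zero otherwise.
\end{IEEEproof}

\end{document}
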